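# Short proofs of the optimality and asymptotic normality of augmented propensity score matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Propensity score matching can be made more precise by enlarging the propensity score model. Ulloa-Pérez, Carone and Luedtke (2024) showed that a single added covariate gives the largest possible gain, and that this gain survives estimation of the covariate. We give short, self-contained proofs of both results. The first follows by completing a square. The original proof of the second uses twelve lemmas, together with imported results on matching and on discretized estimators. Ours uses three short lemmas and two textbook limit theorems. Its main device is to sort the units by score and condition on their covariates, so that the matches are governed by runs of independent coin flips. Several of the original regularity conditions are not needed.

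## 1 Introduction

In an observational study, treated and untreated units may differ at baseline, and a comparison of their outcomes must account for this. Rosenbaum and Rubin (1983) showed that, when all confounders are measured, it is enough to compare units with equal propensity scores. The 1:$M$ matching estimator does so approximately, by comparing each unit with the $M$ closest units in the other arm.

Abadie and Imbens (2016) found that matching on a fitted score is asymptotically at least as precise as matching on the true score. Ulloa-Pérez, Carone and Luedtke (2024), hereafter UCL, asked how far this improvement can be pushed by adding covariates to a logistic model. Their Theorem 1 identifies one covariate, $h_0$, that does as well as any finite collection. Their Proposition 1 establishes asymptotic normality when $h_0$ is replaced by an approximation.

UCL prove the theorem by orthonormalizing the covariates with a matrix square root and then using the Cauchy–Schwarz inequality and Parseval's identity. Their proof of the proposition is much longer. Ten of its twelve lemmas develop likelihood theory, beginning with quadratic mean differentiability uniformly over a function class. The proof also imports bounds on matching from the supplement of Abadie and Imbens (2016) and a theorem of Andreou and Werker (2012). Related analyses by He and Han (2024) and Galvao, Hounyo and Lu (2026) likewise use discretization and assume that the score has a density.

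In this work, we prove both results and their corollaries directly. For the theorem, we keep UCL's inner product representation of a covariance vector, derive it in one line, and complete a square. For the proposition, we make three simplifications.

1. Given the sorted scores, two units $t$ ranks apart are matched with probability exponentially small in $t$. This one estimate controls both the bias and the weights, and it requires no density.
2. The logistic log-likelihood is concave, and its Hessian does not involve the treatments. A single Taylor expansion therefore replaces the ten likelihood lemmas.
3. After subtraction of a linear term, the estimator has the same normal limit on every cell of the discretization grid. The subtracted term is bounded by a constant times the mesh, so no general theorem on discretized estimators is needed.

Most of the ingredients have precedents. The martingale in Lemma 2 is due to Abadie and Imbens (2012, 2016) and is the one UCL use. The concavity argument is that of Hjort and Pollard (1993). The subtraction follows an idea of Pierce (1982), and changing measure cell by cell is the idea behind the theorem of Andreou and Werker (2012). Reading an efficiency gain as a projection is familiar from inverse probability weighting (Robins, Rotnitzky and Zhao, 1994). Our proof of Corollary 1 compares influence functions as in Rotnitzky and Smucler (2020). Guo and Rothenhäusler (2023) also use positivity to control how often a unit is matched, through a covering by cones.

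Section 2 introduces the estimator. Section 3 states the results, numbered as in UCL, and compares our conditions with theirs. Section 4 discusses what remains open. The proofs are in the Supplementary Material that follows the references.

## 2 Background on the 1:$M$ matching estimator

### 2.1 Setup and notation

We observe $n$ independent copies of $(W,A,Y)\sim P_0$. The covariate vector $W\in\mathcal W\subseteq\mathbb R^{p+1}$ includes an intercept, $A\in\{0,1\}$ is the treatment, and $Y$ is a real outcome. The propensity score is logistic:
$$\pi_0(w):=P_0(A=1\mid W=w)=\operatorname{expit}(\theta_0^\top w).$$
We put $e_1:=\pi_0$ and $e_0:=1-\pi_0$, and we often omit the argument $W$.

Let $\mu_0(a,w)$ and $\sigma^2(a,w)$ be the mean and variance of $Y$ given $A=a$ and $W=w$. Let $\bar\mu_0(a,x)$ and $\bar\sigma^2(a,x)$ be its mean and variance given $A=a$ and $\pi_0(W)=x$. The target is
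$$\psi_0:=E_0\{\mu_0(1,W)-\mu_0(0,W)\}.$$
The usual causal conditions identify $\psi_0$ with the average treatment effect and play no other role here.

The variables $A$ and $W$ are independent given $\pi_0(W)$. This balancing property implies that
$$\bar\mu_0(a,\pi_0)=E_0\{\mu_0(a,W)\mid\pi_0\}.\tag{1}$$

### 2.2 The estimator

Fix $M\geq1$. Given a score function $\pi$, rank the units by $\pi(W_i)$, ordering equal scores by index. Let $J(i)$ consist of the $M$ units with treatment $1-A_i$ whose scores are closest to that of unit $i$, or of all such units if there are fewer than $M$. Ties go to the unit nearer in rank, and then to the lower rank. They have probability zero for a continuously distributed score, which is the case UCL consider.

Let $K_j:=\sum_i1\{j\in J(i)\}$ and $\omega_j:=(2A_j-1)(1+K_j/M)$. The matching estimator is
$$\psi_n(\pi):=\frac1n\sum_{i=1}^n(2A_i-1)\Big\{Y_i-\frac1M\sum_{j\in J(i)}Y_j\Big\}=\frac1n\sum_{i=1}^n\omega_iY_i.\tag{2}$$

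### 2.3 Variance when the propensity score is known

Abadie and Imbens (2006, 2016) showed that, under regularity conditions, $\psi_n(\pi_0)$ has asymptotic variance $\sigma_M^2:=\sigma_1^2+\sigma_{2,M}^2$, where
$$\sigma_1^2:=E_0\Big[\sum_{a=0}^1\frac{\bar\sigma^2(a,\pi_0)}{e_a}+\{\bar\mu_0(1,\pi_0)-\bar\mu_0(0,\pi_0)-\psi_0\}^2\Big],$$
$$\sigma_{2,M}^2:=\frac1{2M}\sum_{a=0}^1E_0\Big[\Big(\frac1{e_a}-e_a\Big)\bar\sigma^2(a,\pi_0)\Big].$$
The nonparametric efficiency bound is
$$\sigma_{NP}^2:=E_0\Big[\sum_{a=0}^1\frac{\sigma^2(a,W)}{e_a}+\{\mu_0(1,W)-\mu_0(0,W)-\psi_0\}^2\Big].$$
We use these displays only as definitions.

## 3 Augmenting the propensity score model

### 3.1 The gain from an augmentation

For $q:\mathcal W\to\mathbb R^m$, let $r_q(w):=(w^\top,q(w)^\top)^\top$. The augmented model consists of the scores $\operatorname{expit}(\vartheta^\top r_q)$, and it contains $\pi_0$ at $\vartheta_0:=(\theta_0,0)$. Define
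$$\mathscr I_q:=E_0\{\pi_0(1-\pi_0)r_qr_q^\top\},\qquad c_q:=\sum_{a=0}^1E_0\big[(1-e_a)\operatorname{cov}_0\{r_q,\mu_0(a,W)\mid A=a,\pi_0\}\big].$$
Let $\mathcal Q_0$ be the set of square-integrable $q$, of any finite dimension, for which $\mathscr I_q$ is invertible. We take this set to be nonempty. For $q\in\mathcal Q_0$, put
$$\operatorname{gain}(q):=c_q^\top\mathscr I_q^{-1}c_q.$$
This is the variance reduction in the formula of Abadie and Imbens (2016), an interpretation that Proposition 1 below recovers.

### 3.2 The optimal augmentation

With $\Delta_a(w):=\mu_0(a,w)-\bar\mu_0(a,\pi_0(w))$, the covariate proposed by UCL is
$$h_0:=\frac{\Delta_1}{\pi_0}+\frac{\Delta_0}{1-\pi_0}.$$
The matrix $\mathscr I_{h_0}$ can be singular, for instance when $h_0=0$. In that case we define $\operatorname{gain}(h_0)$ with the Moore–Penrose inverse. We write $\|f\|_\pi^2:=E_0\{\pi_0(1-\pi_0)f^2\}$.

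Only one condition is needed. It follows from Conditions 1, 2 and S1 of UCL.

**Condition A** (Positivity and second moments). The score $\pi_0(W)$ is almost surely bounded away from $0$ and $1$, and $E_0(Y^2+\|W\|^2)<\infty$.

**Theorem 1** (Optimality of a single covariate). *Suppose Condition A holds. For every $q\in\mathcal Q_0$,*
$$\operatorname{gain}(q)=\|h_0\|_\pi^2-\min_b\|h_0-b^\top r_q\|_\pi^2.\tag{3}$$
*Moreover:*

*(a) $\operatorname{gain}(h_0)=\sup_{q\in\mathcal Q_0}\operatorname{gain}(q)$;*

*(b) $\operatorname{gain}(h_0)=E_0[\pi_0(W)\{1-\pi_0(W)\}h_0(W)^2]$.*

Parts (a) and (b) are UCL's theorem. Identity (3) also shows that $q$ is optimal exactly when $h_0$ is almost surely a linear combination of the entries of $W$ and $q(W)$.

**Corollary 1** (Distance to the efficiency bound). *Suppose Condition A holds, and let $\zeta(a,W):=\operatorname{var}_0\{\mu_0(a,W)\mid\pi_0(W)\}$. Then*
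$$\sigma_M^2-\operatorname{gain}(h_0)-\sigma_{NP}^2=\frac1{2M}\sum_{a=0}^1E_0\Big[\Big(\frac1{e_a}-e_a\Big)\{\sigma^2(a,W)+\zeta(a,W)\}\Big]\geq0.$$

### 3.3 Matching with an approximate augmentation

We now let the augmentation be a deterministic sequence $q_n:\mathcal W\to\mathbb R^m$ with limit $q$. UCL treat $m=1$ and $q=h_0$, but the general case has the same proof.

Put $d:=p+1+m$, $r_n:=r_{q_n}$ and $\pi_{n,\vartheta}:=\operatorname{expit}(\vartheta^\top r_n)$. Let $P_{n,\vartheta}$ be the law obtained from $P_0$ by replacing the propensity score with $\pi_{n,\vartheta}$, keeping the laws of $W$ and of $Y$ given $(A,W)$. This leaves $\psi_0$ unchanged, and $P_{n,\vartheta_0}=P_0$. We call a deterministic sequence $\vartheta_n$ *local* if $\sqrt n(\vartheta_n-\vartheta_0)$ is bounded.

Let $\ell_n(\vartheta)$ be the logistic log-likelihood and $\hat\vartheta_n$ its maximizer, set to zero if there is no unique maximizer. Let $\lfloor\cdot\rceil$ round each coordinate to the nearest integer, with halves rounded up. For $k>0$, the estimator under study is
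$$\psi_{n,k}:=\psi_n(\pi_{n,\hat\vartheta_{n,k}}),\qquad\hat\vartheta_{n,k}:=\frac{\lfloor k\sqrt n\,\hat\vartheta_n\rceil}{k\sqrt n}.$$
The grid becomes finer as $k\to\infty$. (The constant $k$ in UCL's supplement is the reciprocal of ours.) The rounding error $\rho_k(x):=x-\lfloor kx\rceil/k$ has period $1/k$ in each coordinate, and its entries are at most $1/(2k)$ in absolute value.

**Condition B** (Bounded covariates). The set $\mathcal W$ is bounded, the functions $q_n$ are uniformly bounded, and $q_n\to q$ in $L^2(P_0)$ for some $q\in\mathcal Q_0$ with $\sigma_q^2:=\sigma_M^2-\operatorname{gain}(q)>0$.

**Condition C** (Smoothness and moments). There are $\epsilon,\delta,L>0$ such that, for all $n$, all $\|\vartheta-\vartheta_0\|\leq\epsilon$ and $a\in\{0,1\}$, the function $x\mapsto E_{n,\vartheta}(Y\mid A=a,\pi_{n,\vartheta}=x)$ is $L$-Lipschitz and $E_{n,\vartheta}(|Y|^{2+\delta}\mid A=a,\pi_{n,\vartheta}=x)\leq L$.

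The last condition requires some notation. Take a local sequence $\vartheta_n$, sample from $P_{n,\vartheta_n}$, and match on the true scores $\pi_i:=\pi_{n,\vartheta_n}(W_i)$. Let $m_a$ be the regression function in Condition C at $\vartheta=\vartheta_n$, and set
$$Z_i:=\begin{pmatrix}m_1(\pi_i)-m_0(\pi_i)-\psi_0+\omega_i\{Y_i-m_{A_i}(\pi_i)\}\\(A_i-\pi_i)\,r_n(W_i)\end{pmatrix}.$$
Let $\mathcal F$ be the $\sigma$-field generated by $(A_i,\pi_i)_{i=1}^n$, and $\mathcal G$ the one generated by $(A_i,W_i)_{i=1}^n$. Define
$$V_n:=\frac1n\sum_{i=1}^n\Big[\operatorname{var}\{E(Z_i\mid\mathcal F)\}+\operatorname{var}\{E(Z_i\mid\mathcal G)\mid\mathcal F\}+\operatorname{var}(Z_i\mid\mathcal G)\Big],\qquad\Sigma:=\begin{pmatrix}\sigma_M^2&c_q^\top\\c_q&\mathscr I_q\end{pmatrix}.$$
The quantities $\lambda_n$ and $\lambda^*$ in UCL's Condition S3 are the quadratic forms of $V_n$ and $\Sigma$, so that condition assumes $V_n\to\Sigma$. We allow either of two versions.

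**Condition D** (Stable conditional variance). For every local sequence $\vartheta_n$, $V_n\to\Sigma$ in $P_{n,\vartheta_n}$-probability.

**Condition D′** (Stable conditional variance, fixed shifts). We have $m=1$, and $V_n\to\Sigma$ in probability whenever $\vartheta_n=\vartheta_0+g/\sqrt n$ for a fixed $g$ and $q_n$ is replaced by any uniformly bounded sequence tending to $q$ in $L^2(P_0)$.

Condition D′ follows from Condition S3 as printed. Condition D is its natural reading in a discretization argument, since grid points are generally not of the form $\vartheta_0+g/\sqrt n$ with $g$ fixed.

Condition B follows from UCL's Conditions 2, 4(i) and 4(iii), their statement presupposing a positive variance. Condition C follows from their Condition S1. We do not use their Condition 4(ii) (total boundedness), Condition 5 (a continuous density), Condition S2 (identifiability) or Condition S4 (uniform local asymptotic normality).

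**Proposition 1** (Deterministic augmentation). *Suppose Conditions A–C hold. Fix $k>0$ and a local sequence $\vartheta_n^*$, and sample from $P_{n,\vartheta_n^*}$. Put $G_n:=\sqrt n(\hat\vartheta_n-\vartheta_n^*)$.*

*(a) Under Condition D,*
$$\sqrt n(\psi_{n,k}-\psi_0)=T_n+c_q^\top\rho_k(\sqrt n\,\hat\vartheta_n),\qquad(T_n,G_n)\rightsquigarrow(T,G),$$
*where $T\sim N(0,\sigma_q^2)$ and $G\sim N(0,\mathscr I_q^{-1})$ are independent.*

*(b) Under Condition D or Condition D′, there is a constant $C$, depending only on $\Sigma$, such that*
$$\limsup_{n\to\infty}\ \sup_{z\in\mathbb R}\Big|P_{n,\vartheta_n^*}\big\{\sqrt n(\psi_{n,k}-\psi_0)/\sigma_q\leq z\big\}-\Phi(z)\Big|\leq\frac Ck,$$
*where $\Phi$ is the standard normal distribution function.*

UCL's Proposition 1 follows from (b) on taking $q=h_0$ and $\vartheta_n^*=\vartheta_0$ and letting $k\to\infty$. The version in their supplement takes $\vartheta_n^*=\lfloor k\sqrt n\,\vartheta_0\rceil/(k\sqrt n)+g/\sqrt n$, which (b) also covers. For that choice, (a) further identifies the limit at each fixed $k$ as $T+c_q^\top\rho_k(G+g)$.

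Under $P_0$, the inner limit in UCL's iterated limit should be read as an upper or lower limit, as in (b). Indeed, along a subsequence on which $\rho_k(\sqrt n\,\vartheta_0)\to u$, part (a) gives the limit $T+c_q^\top\rho_k(G+u)$. Its mean varies with $u$ when $c_q\neq0$, because Gaussian smoothing annihilates none of the nonzero Fourier coefficients of a sawtooth function.

The augmentation may also be estimated from separate data. In the next statement, $n$ is the size of the sample used for matching.

**Corollary 2** (Estimated augmentation). *Let $h_1,h_2,\ldots$ be computed from data $\mathcal S$ independent of the matching sample. Suppose that Condition A holds and that, almost surely, Conditions B, C and either D or D′ hold with $q_n=h_n$ and $q=h_0$. Then, almost surely, for every $k>0$,*
$$\limsup_{n\to\infty}\ \sup_{z\in\mathbb R}\Big|P_0\big\{\sqrt n(\psi_{n,k}-\psi_0)/\sigma_{h_0}\leq z\mid\mathcal S\big\}-\Phi(z)\Big|\leq\frac Ck.$$
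*The same holds under $P_{n,\vartheta_n^*}$ for any local sequence whose last coordinate is zero.*

UCL impose their conditions over a class containing every $h_n$, and they assume that $h_n\to h_0$ in $L^2(P_0)$ almost surely. Their hypotheses therefore imply those above.

## 4 Discussion

Proposition 1 does not require the estimated covariate to be consistent for $h_0$. If it tends to some other $q$, then (3) shows that the limiting variance exceeds the optimum by exactly $\min_b\|h_0-b^\top r_q\|_\pi^2$. For scalar $q$, this loss is at most $\|h_0-q\|_\pi^2$.

Three limitations of UCL's distributional results remain. Convergence of the conditional variance is assumed rather than derived from primitive conditions, the fitted coefficients are rounded, and the augmentation is learned on a separate sample. None of these affects Theorem 1 or Corollary 1.

## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 235–267.

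Abadie, A. and Imbens, G. W. (2012). A martingale representation for matching estimators. *Journal of the American Statistical Association* 107, 833–843.

Abadie, A. and Imbens, G. W. (2016). Matching on the estimated propensity score. *Econometrica* 84, 781–807.

Andreou, E. and Werker, B. J. M. (2012). An alternative asymptotic analysis of residual-based statistics. *Review of Economics and Statistics* 94, 88–99.

Billingsley, P. (1995). *Probability and Measure*, 3rd edition. Wiley.

Galvao, A. F., Hounyo, U. and Lu, L. (2026). Quantile treatment effects by propensity score matching. arXiv:2612.14032.

Guo, K. and Rothenhäusler, D. (2023). On the statistical role of inexact matching in observational studies. *Biometrika* 110. arXiv:2204.13193.

He, Y. and Han, F. (2024). On propensity score matching with a diverging number of matches. *Biometrika* 111. arXiv:2310.14142.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, University of Oslo and Yale University.

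Pierce, D. A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. *Annals of Statistics* 10, 475–478.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 846–866.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* 70, 41–55.

Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research* 21. arXiv:1912.00306.

Ulloa-Pérez, E., Carone, M. and Luedtke, A. (2024). Propensity score augmentation in matching-based estimation of causal effects. arXiv:2409.19230.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

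# Supplementary Material

## S1 Preliminaries

Beyond elementary probability, we use the following two results, and only for Proposition 1.

**Martingale central limit theorem** (Billingsley, 1995, Theorem 35.12, in Lyapunov form). For each $n$, let $(\xi_{nj})_j$ be a finite sequence of martingale differences. Suppose that the sum of their conditional variances tends in probability to a constant $v>0$, and that $\sum_jE|\xi_{nj}|^{2+\delta}\to0$ for some $\delta>0$. Then $\sum_j\xi_{nj}\rightsquigarrow N(0,v)$.

**Le Cam's third lemma** (van der Vaart, 1998, Example 6.7). Suppose that, under $P_n$, the vector $(X_n,\log dQ_n/dP_n)$ converges in law to a normal vector $(X,\Lambda)$ with $E\Lambda=-\operatorname{var}(\Lambda)/2$. Then $X_n\rightsquigarrow X+\operatorname{cov}(X,\Lambda)$ under $Q_n$.

## S2 Proof of Theorem 1

Condition A makes $\Delta_0$, $\Delta_1$ and $h_0$ square integrable. By the balancing property and (1), the conditional covariance in the definition of $c_q$ equals $E_0(r_q\Delta_a\mid\pi_0)$. Hence, for every square-integrable $q$,
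$$c_q=E_0\big[r_q\{(1-\pi_0)\Delta_1+\pi_0\Delta_0\}\big]=E_0\{\pi_0(1-\pi_0)\,r_qh_0\}.\tag{4}$$
It follows that
$$\|h_0-b^\top r_q\|_\pi^2=\|h_0\|_\pi^2-2b^\top c_q+b^\top\mathscr I_qb.$$
For $q\in\mathcal Q_0$, the minimum is at $b=\mathscr I_q^{-1}c_q$, which gives (3).

For $q=h_0$, identity (4) says that $c_{h_0}=\mathscr I_{h_0}v$ with $v=(0,\ldots,0,1)^\top$. Thus $\operatorname{gain}(h_0)=v^\top\mathscr I_{h_0}v=\|h_0\|_\pi^2$, whether or not $\mathscr I_{h_0}$ is invertible. This is (b).

By (3), no $q\in\mathcal Q_0$ has a larger gain, which proves (a) if $h_0\in\mathcal Q_0$. Otherwise $h_0$ is almost surely linear in $W$, since the entries of $W$ are linearly independent when $\mathcal Q_0$ is nonempty. The minimum in (3) is then zero for every $q\in\mathcal Q_0$, and (a) holds again. ∎

## S3 Proof of Corollary 1

Let $H:=A/\pi_0-(1-A)/(1-\pi_0)$, and define
$$\phi:=H\{Y-\mu_0(A,W)\}+\mu_0(1,W)-\mu_0(0,W)-\psi_0.$$
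Define $\bar\phi$ in the same way with $\bar\mu_0(a,\pi_0)$ in place of $\mu_0(a,W)$. Conditioning on $(A,W)$ gives $E_0\phi^2=\sigma_{NP}^2$, and conditioning on $(A,\pi_0)$ gives $E_0\bar\phi^2=\sigma_1^2$. Also,
$$\bar\phi-\phi=H\Delta_A-\Delta_1+\Delta_0=(A-\pi_0)h_0.$$
This difference is orthogonal to $\phi$, because $E_0(\phi\mid A,W)$ depends only on $W$. Therefore $\sigma_1^2=\sigma_{NP}^2+\|h_0\|_\pi^2$.

By Theorem 1(b), the left side of the claimed identity is then $\sigma_{2,M}^2$. The balancing property and the law of total variance give $\bar\sigma^2(a,\pi_0)=E_0\{\sigma^2(a,W)\mid\pi_0\}+\zeta(a,W)$. Substituting this into $\sigma_{2,M}^2$ gives the right side. ∎

## S4 Supporting lemmas for Proposition 1

**Lemma 1** (Matches are close in rank). *Let $\eta>0$, let $\pi_1\leq\cdots\leq\pi_n$ be fixed numbers in $[\eta,1-\eta]$, and let $A_i\sim\operatorname{Bernoulli}(\pi_i)$ be independent. When the units are matched on these scores, both*
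$$E\sum_i\sum_{j\in J(i)}|\pi_i-\pi_j|\qquad\text{and}\qquad\max_jE K_j^3$$
*are bounded by a constant depending only on $\eta$ and $M$.*

*Proof.* Let $|i-j|=t\geq1$. If $j\in J(i)$, then fewer than $M$ of the $t-1$ units between $i$ and $j$ have treatment $1-A_i$, since each such unit is preferred to $j$. Given $A_i$, the intermediate units have treatment $A_i$ independently, each with probability at most $1-\eta$. A union bound gives
$$P\{j\in J(i)\}\leq\sum_{s=0}^{M-1}\binom{t-1}{s}(1-\eta)^{t-1-s}\leq b_t:=Mt^{M-1}(1-\eta)^{t-M}.$$
The sum $\sum_{i\leq n-t}(\pi_{i+t}-\pi_i)$ counts each gap between consecutive scores at most $t$ times, so it is at most $t$. The first expectation is therefore at most $2\sum_{t\geq1}tb_t$. Minkowski's inequality gives $(EK_j^3)^{1/3}\leq2\sum_{t\geq1}b_t^{1/3}$. Both series converge. ∎

In the next two lemmas, Conditions A–C hold, $\vartheta_n$ is local, and sampling is from $P_{n,\vartheta_n}$. We use the notation introduced before Condition D, and put
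$$X_n:=\sqrt n\{\psi_n(\pi_{n,\vartheta_n})-\psi_0\},\qquad S_n:=\frac1{\sqrt n}\sum_{i=1}^n(A_i-\pi_i)r_n(W_i).$$
Both lemmas apply equally along subsequences.

**Lemma 2** (Matching on the true score). *If $V_n\to\Sigma$ in probability, then $(X_n,S_n)\rightsquigarrow N(0,\Sigma)$.*

*Proof.* By Condition B, all scores lie in a fixed interval $[\eta,1-\eta]$. Lemma 1 therefore applies conditionally on $W_1,\ldots,W_n$, and both arms contain at least $M$ units with probability tending to one. On that event, applying the second equality in (2) to the values $m_{A_i}(\pi_i)$ in place of $Y_i$ gives
$$\Big|\sum_i\omega_im_{A_i}(\pi_i)-\sum_i\{m_1(\pi_i)-m_0(\pi_i)\}\Big|\leq\frac LM\sum_i\sum_{j\in J(i)}|\pi_i-\pi_j|=O_P(1).$$
Hence $(X_n,S_n)=n^{-1/2}\sum_iZ_i+o_P(1)$. Now write
$$Z_i=E(Z_i\mid\mathcal F)+\{E(Z_i\mid\mathcal G)-E(Z_i\mid\mathcal F)\}+\{Z_i-E(Z_i\mid\mathcal G)\}.$$
The weights $\omega_i$ are $\mathcal F$-measurable, and $E(Y_i\mid\mathcal F)=m_{A_i}(\pi_i)$. The three terms therefore have the following properties.

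- The first is a function of $(A_i,\pi_i)$ alone. It has mean zero by (1), applied to $P_{n,\vartheta_n}$, and by $E(A_i\mid W_i)=\pi_i$.
- Given $\mathcal F$, the $W_i$ are independent, and the second term is a centered function of $W_i$.
- Given $\mathcal G$, the $Y_i$ are independent, and the third term is a centered function of $Y_i$.

Reveal the pairs $(A_i,\pi_i)$ one at a time, then the $W_i$, and then the $Y_i$. The $3n$ terms, divided by $\sqrt n$, are martingale differences whose conditional covariance matrices sum to $V_n$.

We may assume that $\delta\leq1$. Conditioning on $\mathcal F$ and using Condition C, we bound $E\|Z_i\|^{2+\delta}$ by a constant times $1+EK_i^3$, which is bounded by Lemma 1. By the conditional Jensen inequality, the $(2+\delta)$th moments of the martingale differences then sum to $O(n^{-\delta/2})$. Finally, $\Sigma$ is positive definite by Condition B. The martingale central limit theorem, applied to each nonzero linear combination, gives the result. ∎

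**Lemma 3** (The logistic likelihood). *Let $\Lambda_n(g):=\ell_n(\vartheta_n+g/\sqrt n)-\ell_n(\vartheta_n)$. Uniformly for $g$ in bounded sets,*
$$\Lambda_n(g)=g^\top S_n-\tfrac12g^\top\mathscr I_qg+o_P(1).$$
*Moreover, $\sqrt n(\hat\vartheta_n-\vartheta_n)=\mathscr I_q^{-1}S_n+o_P(1)$.*

*Proof.* The gradient of $\Lambda_n$ at zero is $S_n$. Its Hessian at $g$ is minus the sample mean of $\pi(1-\pi)r_nr_n^\top$, where $\pi=\pi_{n,\vartheta_n+g/\sqrt n}$. In particular, $\Lambda_n$ is concave.

For bounded $g$, we have $\pi=\pi_0+O(n^{-1/2})$ uniformly in $g$ and $w$. The sample mean of $\pi_0(1-\pi_0)r_nr_n^\top$ has entries of variance $O(1/n)$, and its expectation tends to $\mathscr I_q$ by Condition B. Thus the Hessian tends in probability to $-\mathscr I_q$, uniformly on bounded sets. Taylor's theorem gives the expansion.

The quadratic in the expansion is maximized at $\tilde g:=\mathscr I_q^{-1}S_n$, which is $O_P(1)$ because $E\|S_n\|^2$ is bounded. On the sphere of radius $\varepsilon$ about $\tilde g$, the quadratic lies below its maximum by at least $\varepsilon^2\lambda_{\min}(\mathscr I_q)/2$. With probability tending to one, $\Lambda_n$ is therefore smaller on the whole sphere than at its center, and has a negative definite Hessian inside. By concavity, it then has a unique global maximizer, and this lies within $\varepsilon$ of $\tilde g$. ∎

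## S5 Proof of Proposition 1

Write $c:=c_q$ and $\mathscr I:=\mathscr I_q$. Define
$$R_n(\vartheta):=\sqrt n\{\psi_n(\pi_{n,\vartheta})-\psi_0\}-c^\top\sqrt n(\hat\vartheta_n-\vartheta),\qquad T_n:=R_n(\hat\vartheta_{n,k}).$$
The identity in (a) holds exactly, since $\sqrt n(\hat\vartheta_n-\hat\vartheta_{n,k})=\rho_k(\sqrt n\,\hat\vartheta_n)$. It remains to find the limit of $(T_n,G_n)$.

*Step 1: a deterministic parameter.* Let $\vartheta_n$ be a local sequence along which $V_n\to\Sigma$ and $g_n:=\sqrt n(\vartheta_n^*-\vartheta_n)\to g$. By Lemmas 2 and 3, under $P_{n,\vartheta_n}$,
$$\big(R_n(\vartheta_n),\,G_n,\,\Lambda_n(g_n)\big)\rightsquigarrow\big(X-c^\top\mathscr I^{-1}S,\ \ \mathscr I^{-1}S-g,\ \ g^\top S-\tfrac12g^\top\mathscr Ig\big),$$
where $(X,S)\sim N(0,\Sigma)$. The first component has variance $\sigma_q^2$ and is uncorrelated with $S$, hence independent of it. The covariance of the second component with the third is $g$.

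Since $\Lambda_n(g_n)$ is the log-likelihood ratio of the sample under $P_{n,\vartheta_n^*}$ relative to $P_{n,\vartheta_n}$, Le Cam's third lemma gives
$$(R_n(\vartheta_n),G_n)\rightsquigarrow(T,G)\quad\text{under }P_{n,\vartheta_n^*}.\tag{5}$$
This limit does not depend on the sequence $\vartheta_n$.

*Step 2: summing over the grid.* It suffices to prove the claims along a further subsequence of any given subsequence. We may thus assume that $u_n:=\rho_k(\sqrt n\,\vartheta_n^*)\to u$ and that $\sqrt n(\vartheta_n^*-\vartheta_0)$ converges. The grid points are
$$t_{n,j}:=\vartheta_n^*+\frac{j/k-u_n}{\sqrt n},\qquad j\in\mathbb Z^d,$$
and $\hat\vartheta_{n,k}=t_{n,N_n}$ with $N_n:=\lfloor k(G_n+u_n)\rceil$. Put $N:=\lfloor k(G+u)\rceil$.

Under Condition D, (5) applies to $\vartheta_n=t_{n,j}$ for each fixed $j$. On the event $\{N_n=j\}$ we have $T_n=R_n(t_{n,j})$. Since $(T,G)$ has a density,
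$$P_{n,\vartheta_n^*}(T_n\leq y,\ G_n\leq x,\ N_n=j)\to P(T\leq y)\,P(G\leq x,\ N=j)\tag{6}$$
for all $y$ and $x$, including infinite values. The sequence $N_n$ is tight, so (6) may be summed over $j$. This proves (a).

The rounding term satisfies $|c^\top\rho_k|\leq\|c\|_1/(2k)$, the function $\Phi$ is Lipschitz, and convergence to a continuous distribution function is uniform. This proves (b) under Condition D.

*Step 3: part (b) under Condition D′.* On the subsequence of Step 2, fix $j$ and write $\sqrt n(t_{n,j}-\vartheta_0)=(\alpha_n,\gamma_n)\to(\alpha,\gamma)$, where $\gamma$ is the last coordinate. If $\gamma\neq0$, put
$$q_n'(w):=\frac{\gamma_nq_n(w)+(\alpha_n-\alpha)^\top w}{\gamma}$$
on the subsequence, and $q_n':=q_n$ off it. These functions are uniformly bounded and tend to $q$ in $L^2(P_0)$.

The augmentation $q_n'$ with parameter $\vartheta_0+(\alpha,\gamma)/\sqrt n$ gives exactly the score $\pi_{n,t_{n,j}}$, and hence the same sampling law and the same matches. Also, $r_{q_n'}=B_nr_n$ for deterministic matrices $B_n$ tending to the identity. Condition D′ thus says that $D_nV_nD_n^\top\to\Sigma$, where $D_n:=\operatorname{diag}(1,B_n)$ and $V_n$ is computed from $q_n$ at $t_{n,j}$. So $V_n\to\Sigma$, and (5) and (6) hold for this $j$. In particular, $G_n\rightsquigarrow G$.

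The remaining indices $j$, those with $\gamma=0$, all have the same last coordinate. For $N$ to be one of them, the last coordinate of $G$ must lie in a fixed interval of length $1/k$. This has probability $\beta\leq C'/k$, where $C'$ is the maximum density of that coordinate. Summing (6) over all other indices gives
$$\limsup_n\ \sup_z\big|P_{n,\vartheta_n^*}(T_n\leq\sigma_qz)-\Phi(z)\big|\leq\beta.$$
Bounding the rounding term as in Step 2 proves (b). ∎

## S6 Proof of Corollary 2

Fix a realization of $\mathcal S$ for which the conditions hold. The sequence $h_n$ is then deterministic. When the last coordinate of $\vartheta_n^*$ is zero, as it is for $\vartheta_0$, the law $P_{n,\vartheta_n^*}$ does not involve $h_n$. By independence, it is also the conditional law of each observation in the matching sample given $\mathcal S$, and these observations remain independent. Proposition 1(b) with $q_n=h_n$ and $q=h_0$ gives the claim. ∎
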